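# NOTE ON THE CONTINUITY OF CONVEX FUNCTIONS WITH HESSIANS IN A PRESCRIBED CONE

Claude

*Autonomous unpublished manuscript*

**Abstract** Murota and Shioura proved the continuity of closed proper M-convex and L-convex functions on their effective domains. We determine all closed convex cones of positive semidefinite matrices that force this conclusion for closed proper convex functions, when the Hessian along the affine hull of the domain is confined to the cone. They are the cones whose two-dimensional restrictions have finite hyperbolic area, which is an $L^1$ condition on a modulus of the cone. If the closure of the domain is assumed to be a polyhedron, the exact condition is the corresponding $L^2$ condition. Domains of every dimension are admitted, and our counterexamples have two-dimensional domains.

**Keywords:** Convex function, continuity, discrete convex analysis, diagonal dominance, hyperbolic area.

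## 1. Introduction

M-convex and L-convex functions in continuous variables are convex functions whose second derivatives obey combinatorial restrictions. In the quadratic case these restrictions are expressed by diagonally dominant M-matrices and their inverses [9]. Murota–Shioura [10] showed that closed proper functions of both kinds are continuous on their effective domains, which is false for general closed convex functions. They also showed that the domains are locally simplicial and have polyhedral closures, and they deduced continuity from the former property.

The classical results on boundary continuity concern the shape of the domain. Gale–Klee–Rockafellar [3] proved that closed convex functions are continuous on polytopes, and Howe [4] and Ernst [2] gave local criteria. In particular, all closed convex functions on a convex $F_\sigma$ set are continuous at a point only if the set is polyhedral there [2]. Among conditions on the function, Marinacci–Montrucchio [6] studied the regularity of ultramodular functions, whose Hessians are entrywise nonnegative. Later work on M-convexity and L-convexity includes polyhedral approximation [7] and extensions to other root systems [5]. We know of no earlier necessary and sufficient condition for boundary continuity in terms of a cone of Hessians.

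This note determines how far the restrictions on second derivatives can be relaxed. A *Hessian cone* is a nonempty closed convex cone $\mathcal K$ of positive semidefinite $n\times n$ matrices. We call a proper convex function *$\mathcal K$-convex* if its Hessian, taken along the affine hull of its effective domain, lies in the closure of the restriction of $\mathcal K$ to that subspace. No smoothness and no boundary condition is imposed, and the domain may have any dimension. Section 2.1 gives the formal definitions.

Write $H(u,v)=u^{\mathrm T}Hv$ and $H[u]=H(u,u)$, and put
$$c(u,v)=\sup\{-H(u,v)\mid H\in\mathcal K,\ H[u]\le 1,\ H[v]\le 1\}\in[0,1].$$
For $p=1,2$ we consider the following condition.

**(I$_p$)** $\displaystyle\int_0^1 c(a,tb)^p\,\frac{dt}{t}<+\infty$ for all $a,b\in\mathbb R^n$.

**Theorem 1.1.** *For a Hessian cone $\mathcal K$ the following are equivalent.*

(a) *Every closed proper $\mathcal K$-convex function $f$ is continuous on $\operatorname{dom}f$.*

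(b) *$\mathcal K$ satisfies* (I$_1$).

(c) *The restriction of $\mathcal K$ to each two-dimensional subspace has finite hyperbolic area.*

**Theorem 1.2.** *For a Hessian cone $\mathcal K$ the following are equivalent.*

(a) *Every closed proper $\mathcal K$-convex function $f$ such that $\operatorname{cl}(\operatorname{dom}f)$ is a polyhedron is continuous on $\operatorname{dom}f$.*

(b) *Every such function has a locally simplicial effective domain.*

(c) *$\mathcal K$ satisfies* (I$_2$).

M-convex and L-convex functions are $\mathcal K$-convex for cones with $c(a,tb)=O(t)$, so Theorem 1.1 contains the continuity theorems of [10]. It also applies to domains that are not locally simplicial. The examples proving necessity have two-dimensional domains, and for some cones no full-dimensional example exists (Remark 3.9).

## 2. Preliminaries

### 2.1. $\mathcal K$-convex, M-convex, and L-convex functions

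We identify a symmetric matrix with its quadratic form and with its bilinear form. For a subspace $E$, let $\mathcal K|E$ be the closure of the set of restrictions to $E$ of the members of $\mathcal K$.

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper convex. Let $U$ be the relative interior of $\operatorname{dom}f=\{z\mid f(z)<+\infty\}$, and let $E$ be the subspace parallel to the affine hull of $U$. Then $f$ is *$\mathcal K$-convex* if the form
$$(u,v)\mapsto\int_U f\,\partial_u\partial_v\psi\qquad(u,v\in E)\tag{2.1}$$
belongs to $\mathcal K|E$ for every smooth $\psi\ge0$ with compact support in $U$.

This is a local property. If $f$ has a locally Lipschitz gradient on $U$, it says that the Hessian is in $\mathcal K|E$ almost everywhere. By mollification, a $\mathcal K$-convex function is, near any compact subset of $U$, a uniform limit of smooth functions with Hessians in $\mathcal K|E$.

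The number $c(u,v)$ is the least nonnegative constant for which
$$-H(u,v)\le c(u,v)\max\{H[u],H[v]\}\qquad(H\in\mathcal K).\tag{2.2}$$
Hence, for $u,v\in E$, it is unchanged when $\mathcal K$ is replaced by $\mathcal K|E$. Also by (2.2), the function $\theta(t)=c(a,tb)$ on $(0,\infty)$ has the property that
$$t\theta(t)\text{ is nondecreasing and }\theta(t)/t\text{ is nonincreasing.}\tag{2.3}$$
Thus $\theta$ is continuous, and (I$_p$) implies $\theta(t)\to0$ as $t\downarrow0$.

Suppose that $E$ has a basis $a,b$, and write its points as $(x,y)=xb+ya$. Each positive definite form on $E$ is a positive multiple of exactly one form
$$(x-\xi y)^2+\eta^2y^2\qquad(\xi\in\mathbb R,\ \eta>0).\tag{2.4}$$
This is the classical identification of binary forms with the hyperbolic upper half-plane, on which a change of basis acts by an isometry. Ideal boundary points correspond to lines in $E$, the point $0$ corresponding to $\mathbb Ra$. The *hyperbolic area* of $\mathcal K|E$ is the integral of $d\xi\,d\eta/\eta^2$ over those $(\xi,\eta)$ for which (2.4) is in $\mathcal K|E$.

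We use the definitions of M-convexity and L-convexity in [10], which do not require closedness. Let $N=\{1,\dots,n\}$, let $\chi_i$ be the $i$th unit vector, and put $z(X)=\sum_{i\in X}z(i)$. A convex function $f$ is *M-convex* if, whenever $z,w\in\operatorname{dom}f$ and $z(i)>w(i)$, there is $j$ with $z(j)<w(j)$ such that
$$f(z)+f(w)\ge f(z-\alpha(\chi_i-\chi_j))+f(w+\alpha(\chi_i-\chi_j))$$
for all sufficiently small $\alpha\ge0$. It is *M$^\natural$-convex* if $\hat f$ is M-convex, where $\hat f(z_0,z)$ equals $f(z)$ for $z_0=-z(N)$ and $+\infty$ otherwise.

A convex function $g$ is *L-convex* if it is submodular and satisfies $g(q+\alpha\mathbf 1)=g(q)+\alpha r$ for a constant $r$, where $\mathbf 1=(1,\dots,1)$. It is *L$^\natural$-convex* if $\hat g(q_0,q)=g(q-q_0\mathbf 1)$ is L-convex. Every L-convex function is L$^\natural$-convex.

### 2.2. Known facts on convex functions

**Theorem 2.1** ([11, Theorems 6.1, 7.4, 7.5, 10.1 and Corollary 7.4.1]). *Let $f$ be proper convex, and let $U$ be the relative interior of its effective domain. Then $f$ is continuous on $U$. Its closure $\operatorname{cl}f$ is closed proper convex, has the same set $U$, and agrees with $f$ there. For $z\in U$ and $w\in\operatorname{cl}(\operatorname{dom}f)$, the points $w+\lambda(z-w)$ with $0<\lambda\le1$ lie in $U$, and their values tend to $(\operatorname{cl}f)(w)$ as $\lambda\downarrow0$.*

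A set is *locally simplicial* if, near each of its points, it coincides with a finite union of simplices contained in it. Polyhedra have this property.

**Theorem 2.2** ([11, Theorem 10.2]). *A closed proper convex function with a locally simplicial effective domain is continuous on that domain.*

## 3. Continuity of Closed Proper $\mathcal K$-convex Functions

Continuity can be destroyed by a relative error of fixed size in the Hessian, however small. The following is a variant of the example in [11, Section 10].

**Example 3.1.** Let $0<\gamma\le1$, and let $f$ be the closure of the convex function $y^2/x^\gamma$ on $\{x>0\}$. Its second derivatives satisfy
$$f_{xy}^2=\frac{2\gamma}{1+\gamma}f_{xx}f_{yy},$$
so the Hessian is nearly diagonal for small $\gamma$. Nevertheless $f(0,0)=0$, while $f(x,x^{\gamma/2})=1$ for all $x>0$. □

The error must therefore decay as the Hessian degenerates. The next three theorems identify the required rates.

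**Theorem 3.2.** *Under* (I$_1$), *every closed proper $\mathcal K$-convex function is continuous on its effective domain.*

*Proof.* See Section 4.1. □

**Theorem 3.3.** *Under* (I$_2$), *every closed proper $\mathcal K$-convex function $f$ satisfies*
$$z\in\operatorname{dom}f,\quad w\in\operatorname{cl}(\operatorname{dom}f)\ \Longrightarrow\ (z+w)/2\in\operatorname{dom}f.$$
*If in addition $\operatorname{cl}(\operatorname{dom}f)$ is a polyhedron, then $\operatorname{dom}f$ is locally simplicial.*

*Proof.* See Section 4.2. □

**Theorem 3.4.** *If* (I$_1$) *fails, there is a closed proper $\mathcal K$-convex function $f$ with a two-dimensional effective domain such that $f(0)=0$ and $f$ takes arbitrarily large finite values in every neighborhood of $0$. If* (I$_2$) *fails, $f$ can be chosen so that $\operatorname{cl}(\operatorname{dom}f)$ is a polyhedral cone.*

*Proof.* See Section 4.3. □

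**Theorem 3.5.** *Condition* (I$_1$) *holds if and only if $\mathcal K|E$ has finite hyperbolic area for every two-dimensional subspace $E$.*

*Proof.* See Section 4.4. □

Theorems 3.2, 3.4 and 3.5 give Theorem 1.1. Theorems 2.2, 3.3 and 3.4 give Theorem 1.2.

We now return to M-convex and L-convex functions. Let $\mathcal K_{\rm M}$ be the cone generated by the forms $z(X)^2$ $(X\subseteq N)$. Let $\mathcal K_{\rm L}$ be the cone generated by the forms $z(i)^2$ and $(z(i)-z(j))^2$ $(i,j\in N)$.

**Theorem 3.6.** *Every proper M-convex or M$^\natural$-convex function is $\mathcal K_{\rm M}$-convex. Every proper L-convex or L$^\natural$-convex function is $\mathcal K_{\rm L}$-convex.*

*Proof.* See Section 4.5. □

For positive semidefinite $H$, the equality $H[a]=0$ implies $H(a,b)=0$. Hence a finitely generated Hessian cone satisfies
$$|H(a,b)|\le C_{a,b}H[a]\qquad(H\in\mathcal K)\tag{3.1}$$
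for some constant $C_{a,b}$, and so $c(a,tb)\le C_{a,b}t$. Theorems 3.2 and 3.6 now yield the following.

**Corollary 3.7.** *The closure of a proper M-, M$^\natural$-, L-, or L$^\natural$-convex function is continuous on its effective domain.*

For closed functions this is the result of [10]. The corollary covers more, because restriction to an open ball preserves M-convexity, so the closure may have a round domain.

Next we measure how much the two cones can be enlarged. Let $\mathcal K_0$ be $\mathcal K_{\rm M}$ or $\mathcal K_{\rm L}$, and let $\delta:[1,\infty)\to[0,1/2]$ be nonincreasing. Let $\mathcal K_\delta$ be the closed convex cone generated by all $H$ such that
$$(1-\delta(\kappa))L\preceq H\preceq(1+\delta(\kappa))L\tag{3.2}$$
for some positive definite $L\in\mathcal K_0$, where $\kappa$ is the condition number of $L$.

**Theorem 3.8.** *For $n\ge2$ and $p=1,2$, the cone $\mathcal K_\delta$ satisfies* (I$_p$) *if and only if $\int_1^\infty\delta(\kappa)^p\,d\kappa/\kappa<+\infty$.*

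*Proof.* See Section 4.6. □

For instance, let $\delta(\kappa)=\frac12(1+\log\kappa)^{-\gamma}$ with $\gamma\ge0$. Continuity holds for all closed proper $\mathcal K_\delta$-convex functions exactly when $\gamma>1$. It holds for all those whose domains have polyhedral closure exactly when $\gamma>1/2$.

**Remark 3.9.** Lower-dimensional domains cannot be excluded from the necessity statements for all cones. Let $\mathcal K$ consist of the positive semidefinite Hermitian forms on $\mathbb C^2=\mathbb R^4$. Its restriction to $\mathbb R^2$ contains every positive semidefinite form, so (I$_2$) fails. However, a $\mathcal K$-convex function with a full-dimensional domain satisfies $f_{z_iz_j}=f_{\bar z_i\bar z_j}=0$. Its third derivatives therefore vanish, and it is a quadratic polynomial on the interior of its domain.

Both thresholds are nevertheless attained by full-dimensional functions for every $n\ge2$. Take $\mathcal K=\mathcal K_0+\mathcal K'$, where $\mathcal K'$ is any Hessian cone in the first two variables. The modulus $c$ of a sum is at most the sum of the moduli, so $\mathcal K$ satisfies (I$_p$) whenever $\mathcal K'$ does. Otherwise, the counterexample for $\mathcal K'$, regarded as a function of $n$ variables, is a full-dimensional counterexample for $\mathcal K$. □

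## 4. Proofs

### 4.1. Proof of Theorem 3.2

Define
$$D(u,v)=\int_0^\infty c(u,tv)\,\frac{dt}{t}\in[0,+\infty].$$
This quantity is symmetric and is invariant under positive scaling of either argument. Moreover, $D(u,u)=D(u,0)=0$. If $H\in\mathcal K$ and $H[u]=H[v]=1$, then $c(u,tv)\ge-H(u,v)\min\{t,1/t\}$. Integrating and rescaling, we obtain, whenever $D(u,v)$ is finite,
$$-H(u,v)\le\tfrac12D(u,v)\sqrt{H[u]H[v]}\qquad(H\in\mathcal K).\tag{4.1}$$

We also use a direct consequence of (2.2). Suppose that all $H\in\mathcal K$ satisfy $H(u,v)=\sum_k\gamma_kH(u_k,v_k)$, $H[u_k]\le CH[u]$ and $H[v_k]\le CH[v]$, with constants $C$ and $\gamma_k\in[0,1]$. Then
$$D(u,v)\le C\sum_kD(u_k,v_k).\tag{4.2}$$

**Lemma 4.1.** *Under* (I$_1$), *the space $\mathbb R^n$ is a finite union of cones such that $D(u,v)\le1/8$ whenever $u$ and $v$ lie in the same cone.*

*Proof.* We first show that
$$D(a,a+\varepsilon b)\to0\qquad(\varepsilon\downarrow0).\tag{4.3}$$
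Put $\theta(t)=c(a,tb)$ and $v=a+\varepsilon b$, where $\theta(\varepsilon)\le1/4$. Let $H\in\mathcal K$ satisfy $H(a,v)<0$. Then
$$H[a]<-H(a,\varepsilon b)\le\theta(\varepsilon)\max\{H[a],H[\varepsilon b]\}.$$
Hence $H[a]\le H[\varepsilon b]/4$, and the triangle inequality gives $H[\varepsilon b]\le4H[v]$. Since $-H(a,v)\le-H(a,\varepsilon b)$, we have both
$$-H(a,tv)\le4\theta(\varepsilon t)\max\{H[a],H[tv]\}\quad\text{and}\quad-H(a,tv)\le\frac{4\theta(\varepsilon)}{t}H[tv].$$
Using the first bound for $t\le1$ and the second for $t\ge1$, we get $D(a,v)\le4\int_0^\varepsilon\theta(t)\,dt/t+4\theta(\varepsilon)$. This proves (4.3).

Next we show that
$$\limsup_{\varepsilon\downarrow0}D(a+\varepsilon b,a+\varepsilon b')\le8D(b,b').\tag{4.4}$$
Put $u=a+\varepsilon b$, $v=a+\varepsilon b'$, $r=a+2\varepsilon b$ and $r'=a+2\varepsilon b'$. Then
$$H(u,v)=\tfrac12H(r,a)+\tfrac12H(a,r')+H(\varepsilon b,\varepsilon b').$$
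For small $\varepsilon$ we have $D(a,r)\le1$, so (4.1) gives $H[a]+H[r]\le2H[a+r]=8H[u]$. It follows that $H[\varepsilon b]=H[r-a]/4\le4H[u]$. The same bounds hold with $r',b',v$ in place of $r,b,u$. Now (4.2) and (4.3) give (4.4).

We claim that, for each $\delta>0$, every $d$-dimensional subspace $E$ is a finite union of cones, each generated by a basis $r_1,\dots,r_d$ with $D(r_k,r_l)\le\delta$ for all $k,l$. This is clear for $d\le1$, and we proceed by induction.

Fix a unit vector $a\in E$, and cover $E\cap a^\perp$ as in the claim, with $\delta/16$ in place of $\delta$. For each basis $b_1,\dots,b_{d-1}$ in this cover, form the basis
$$a,\ a+\varepsilon b_1,\ \dots,\ a+\varepsilon b_{d-1}.$$
By (4.3) and (4.4), these bases have the required property when $\varepsilon$ is small. The simplices $\operatorname{conv}\{0,b_1,\dots,b_{d-1}\}$ cover a neighborhood of $0$ in $E\cap a^\perp$, so the new cones cover a neighborhood of $a$ in $E$. Compactness of the unit sphere proves the claim.

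Apply the claim to $\mathbb R^n$ with $\delta=1/(16n^2)$. For $u=\sum_k\alpha_kr_k$ with $\alpha_k\ge0$, inequality (4.1) gives
$$H[u]\ge(1-n\delta/2)\sum_kH[\alpha_kr_k]\ge\tfrac12\sum_kH[\alpha_kr_k].$$
By (4.2), any two vectors of the same cone satisfy $D(u,v)\le2n^2\delta=1/8$. □

**Lemma 4.2.** *Let $f$ be $\mathcal K$-convex, and let $D(u,v)\le1/8$. Suppose that $w-xu+yv\in U$ for all $(x,y)\in[0,1]^2$, and put $h(x,y)=f(w-xu+yv)$. If $h\ge0$ on this square, and $h\le m$ at its points with $x=1$ or $y\ge1/2$, then $h(0,0)\le11m$.*

*Proof.* By uniform approximation we may assume that $f$ is smooth. Put $M=h(0,0)$ and
$$J=\int_0^1\!\!\int_0^1(1-x)(1-y)h_{xy}\,dx\,dy.$$
Integration by parts and convexity give
$$\begin{aligned}J&=M-\int_0^1h(x,0)\,dx-\int_0^1h(0,y)\,dy+\int_0^1\!\!\int_0^1h\,dx\,dy\\&\ge M-\frac{M+m}2-\Big(\frac{M+m}4+\frac m2\Big)=\frac{M-5m}4.\end{aligned}$$

Let $H$ be the Hessian of $f$ at $w-xu+yv$, and put $t=y/x$. Then
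$$xy\,h_{xy}=-H(xu,yv)\le c(u,tv)\,H[yv-xu].$$
Indeed, this is trivial if $H(xu,yv)\ge0$. Otherwise it follows from (2.2), because $H[yv-xu]\ge H[xu]+H[yv]$.

Use the coordinates $t$ and $\lambda=\max\{x,y\}$, and write $h(x,y)=g_t(\lambda)$. We have $H[yv-xu]=\lambda^2g_t''(\lambda)$, $dx\,dy/(xy)=d\lambda\,dt/(\lambda t)$, and $(1-x)(1-y)\le1-\lambda$. Furthermore,
$$\int_0^1\lambda(1-\lambda)g_t''(\lambda)\,d\lambda=g_t(0)+g_t(1)-2\int_0^1g_t(\lambda)\,d\lambda\le M+m.$$
Therefore $J\le D(u,v)(M+m)\le(M+m)/8$. Comparing the two bounds for $J$ gives $M\le11m$. □

To prove Theorem 3.2, it is enough to establish upper semicontinuity on $\operatorname{dom}f$. Suppose that it fails. After normalization, $f(0)=0$, and there are $w_j\in\operatorname{dom}f$ with $w_j\to0$ and $f(w_j)>22\varepsilon$ for some $\varepsilon>0$. By Theorem 2.1 we may take $w_j\in U$. By Lemma 4.1 we may pass to a subsequence with $D(w_j,w_1)\le1/8$ for all $j$.

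Since $f$ is closed, $f\ge-\varepsilon$ on an open ball $V$ centered at $0$. Choose a positive multiple $v$ of $w_1$ so small that $(0,2v]\subseteq U\cap V$ and $f\le\varepsilon/2$ on $[0,2v]$. For large $j$, the segment $w_j+[0,2v]$ lies in $U\cap V$. By continuity on $U$, we may also assume that $f\le\varepsilon$ on $w_j+[v/2,2v]$.

For $0<s\le1$, Lemma 4.2 applies to
$$h(x,y)=\varepsilon+f\big((1-x)w_j+(s+y)v\big)$$
with $m=2\varepsilon$. It gives $f(w_j+sv)\le21\varepsilon$. Letting $s\downarrow0$ contradicts $f(w_j)>22\varepsilon$. □

### 4.2. Proof of Theorem 3.3

Assume $z=0$, put $a=w$, and fix $b\in U$. We must show that $f(a/2)<+\infty$.

The function $\theta(t)=\max\{c(a,tb),t\}$ on $(0,1]$ satisfies (2.3) and $\int_0^1\theta(t)^2dt/t<+\infty$. Put $x_k=2^{-k}$, choose $t_k\in(0,1]$ with $t_k\theta(t_k)=x_k$, and put $\theta_k=\theta(t_k)$. By (2.3) we have $t_{k-1}\ge\sqrt2\,t_k$, and $\theta\ge\theta_k/\sqrt2$ on $[t_k,\sqrt2\,t_k]$. Hence
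$$\sum_k\theta_k^2<+\infty.\tag{4.5}$$

By (2.2), every $H\in\mathcal K|E$ satisfies $-H(a,b)\le(\theta_k^2/x_k)H[a]+x_kH[b]$. Consequently, for $\sigma,\sigma'\in[2x_k,\ x_k/(2\theta_k^2)]$,
$$H(a+\sigma b,a+\sigma'b)\ge\Big(1-\frac{(\sigma+\sigma')\theta_k^2}{x_k}\Big)H[a]+\big(\sigma\sigma'-(\sigma+\sigma')x_k\big)H[b]\ge0.\tag{4.6}$$

On the triangle $T=\{(x,y)\mid x,y\ge0,\ x+y\le1\}$ define $h(x,y)=f(xb+ya)+Cy$, where $C>0$. Points of $T$ with $x>0$ correspond to points of $U$. Let $z_k=(x_k,y_k)$ minimize $h$ on the slice $T\cap\{x=x_k\}$, and put $m_k=h(z_k)$.

The function $f(xb+ya)$ is bounded below on $T$, and $h(x,0)\le\max\{f(0),f(b)\}$. Thus the sequence $(m_k)$ is bounded, and we can fix $C$ so large that $y_k\le1/4$ for all $k$.

Define
$$w_k=\Big(3x_k,\ \frac12+6\sum_{j>k}\theta_j^2\Big),\qquad v_k=w_{k-1}-w_k=(3x_k,\ 6\theta_k^2).$$
For large $k$, the parallelogram with vertices $z_k$, $w_k$, $w_{k-1}$ and $z_k+v_k$ lies in $T\cap\{x>0\}$. The ratio $x/y$ lies in $[2x_k,8x_k]$ for its side $w_k-z_k$, and equals $x_k/(2\theta_k^2)$ for its side $v_k$. So (4.6) applies to these two directions for large $k$.

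Integrating the mixed second derivative over the parallelogram, first for mollifications and then in the limit, gives
$$h(w_k)+h(z_k+v_k)\le h(w_{k-1})+h(z_k).$$
The point $z_k+v_k$ lies on the slice $x=x_{k-2}$. Hence
$$h(w_k)\le h(w_{k-1})+m_k-m_{k-2}.$$
The differences $m_k-m_{k-2}$ telescope, so $h(w_k)$ is bounded above. By (4.5), $w_k\to(0,1/2)$. Since $f$ is closed, $f(a/2)<+\infty$.

Finally, suppose that $P=\operatorname{cl}(\operatorname{dom}f)$ is a polyhedron. For $z\in\operatorname{dom}f$ we have shown that $(z+P)/2\subseteq\operatorname{dom}f\subseteq P$. The two polyhedra coincide near $z$, so $\operatorname{dom}f$ is locally simplicial. □

### 4.3. Proof of Theorem 3.4

Let $p\in\{1,2\}$, and suppose that the integral in (I$_p$) diverges for $a,b$. These vectors are linearly independent, since otherwise $c(a,tb)=O(t)$. We work in their span $E$, with coordinates $(x,y)=xb+ya$. All functions constructed below are extended by $+\infty$.

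We first extract a smooth curve of forms from $\mathcal K|E$.

**Lemma 4.3.** *There are $\xi_0,\gamma>0$ and a smooth function $\rho:(0,\xi_0]\to(0,\infty)$ with the following properties.*

(i) *$\rho^2$ is convex, $\rho(\xi)\le\gamma\sqrt\xi$, and $\rho(\xi)^2=o(\xi)$ as $\xi\downarrow0$.*

(ii) *The form* (2.4) *is in $\mathcal K|E$ whenever $0<\xi\le\xi_0$ and $\rho(\xi)\le\eta\le\gamma\sqrt\xi$.*

(iii) *$\int_0^{\xi_0}\xi^{p-1}\rho(\xi)^{-p}\,d\xi=+\infty$.*

*Proof.* For $s\ge0$ put
$$\omega(s)=\max\{-H(a,b)\mid H\in\mathcal K|E,\ H[a]\le s,\ H[b]\le1\}=\sqrt s\;c(a,\sqrt s\,b).$$
This function is concave and nondecreasing, and $0\le\omega(s)\le\sqrt s$. Divergence of the integral forces $\omega(s)/s\to\infty$ as $s\downarrow0$. Hence $\omega$ is strictly increasing on some interval $[0,s_*]$. Its inverse $\Psi:[0,\xi_*]\to[0,s_*]$ is convex and satisfies $\Psi(\xi)=o(\xi)$.

For $0<s\le s_*$, a maximizer $H_s$ has $H_s[a]=s$, by strict monotonicity. It also has $H_s[b]\ge\omega(s)^2/s$. Thus $H_s[a]/H_s[b]\to0$, and $H_s/H_s[b]$ converges to the form $x^2$. In particular $x^2\in\mathcal K|E$.

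Adding $(1-H_s[b])x^2$ to $H_s$, we see that the convex set
$$\{(\xi,s)\mid x^2-2\xi xy+sy^2\in\mathcal K|E\}$$
contains the graph of $\Psi$, including $(0,0)$. It therefore contains all $(\xi,s)$ with $0\le\xi\le\xi_*$ and $\Psi(\xi)\le s\le2\gamma^2\xi$, where $2\gamma^2=s_*/\xi_*$.

Take a smooth probability density $k$ supported in $[1,2]$, and define
$$\rho(\xi)^2=\int_1^2\Psi(\lambda\xi)k(\lambda)\,d\lambda.$$
For small $\xi>0$ this function is smooth and convex, and $\Psi(\xi)\le\rho(\xi)^2\le\Psi(2\xi)$. Properties (i) and (ii) follow when $\xi_0$ is small enough. By Fubini's theorem,
$$+\infty=\int_0^{\sqrt{s_*}}\frac{\omega(t^2)^p}{t^{p+1}}\,dt=\int_0^{\xi_*}p\,\xi^{p-1}\int_{\sqrt{\Psi(\xi)}}^{\sqrt{s_*}}\frac{dt}{t^{p+1}}\,d\xi\le\int_0^{\xi_*}\frac{\xi^{p-1}}{\Psi(\xi)^{p/2}}\,d\xi.$$
Together with $\rho(\xi)^2\le\Psi(2\xi)$, this gives (iii). □

We write $Q_\xi=(x-\xi y)^2+\rho(\xi)^2y^2$, which belongs to $\mathcal K|E$.

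*The case $p=2$.* On the open cone $\{0<x<\xi_0y\}$ define
$$f(x,y)=y\log y+yF(x/y),\qquad F(\xi)=\int_\xi^{\xi_0}\frac{s-\xi}{\rho(s)^2}\,ds.$$
Since $F''=\rho^{-2}$, the Hessian of $f$ at $(x,y)$ is $Q_\xi/(y\rho(\xi)^2)$ with $\xi=x/y$. Thus $\operatorname{cl}f$ is $\mathcal K$-convex, and the closure of its domain is a polyhedral cone.

The limit along a ray gives $(\operatorname{cl}f)(0)=0$. By (iii), $F(\xi)\to+\infty$ as $\xi\downarrow0$. Hence $f(x,y)\to+\infty$ as $x\downarrow0$ for every fixed $y>0$, and $\operatorname{cl}f$ is the required function.

*The case $p=1$.* We place logarithmic singularities at the vertices of an infinite polygon. The next lemma provides such singularities on wedges arbitrarily close to a half-plane.

**Lemma 4.4.** *Let $p=1$. For every $\varepsilon>0$ there are $0<\sigma<\sigma'<\varepsilon$ and a smooth function $h$ on the wedge*
$$W=\{(x,y)\mid x>\sigma y,\ x>\sigma'y\}$$
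*such that the Hessian of $h$ is everywhere in $\mathcal K|E$, and $h(\lambda z)=h(z)-\log\lambda$ for $z\in W$ and $\lambda>0$.*

*Proof.* Put $R(\xi)=\xi^2+\rho(\xi)^2$. By (i), $R''\ge2$, and both $R$ and $R'$ tend to $0$ as $\xi\downarrow0$. Fix $\xi_2\in(0,\xi_0)$ with $R'(\xi_2)<\varepsilon$. Define $\tau(\xi)\in(0,\pi)$ and $\varphi(\xi)$ by
$$\cot\tau=\rho',\qquad\varphi'=\frac1{2\rho},\qquad\varphi(\xi_2)=\frac{\tau(\xi_2)}2.$$
Then
$$(\tau-2\varphi)'=-\frac{\rho''}{1+\rho'^2}-\frac1\rho=-\frac{R''}{2\rho(1+\rho'^2)}<0.$$
By (iii), $\tau-2\varphi\to+\infty$ as $\xi\downarrow0$. So there is $\xi_1\in(0,\xi_2)$ such that $\tau-2\varphi$ decreases from $\pi$ to $0$ on $[\xi_1,\xi_2]$. On this interval $\varphi$ increases from a value in $(-\pi/2,0)$ to a value in $(0,\pi/2)$.

Consider the following linear forms in $(x,y)$, which depend on $\xi$:
$$\alpha=(x-\xi y)\cos\varphi+\rho y\sin\varphi,\qquad\beta=-(x-\xi y)\sin\varphi+\rho y\cos\varphi.$$
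They satisfy $Q_\xi=\alpha^2+\beta^2$ and $\rho y=\alpha\sin\varphi+\beta\cos\varphi$. Their derivatives with respect to $\xi$ are
$$\alpha'=\varphi'\beta+(\rho'\sin\varphi-\cos\varphi)y,\qquad\beta'=-\varphi'\alpha+(\sin\varphi+\rho'\cos\varphi)y.$$
Substituting for $y$ and $\varphi'$, we find scalars $\mu,\tilde\mu,\nu$ with
$$\alpha'=\mu\alpha+\nu\beta,\qquad\beta'=\nu\alpha+\tilde\mu\beta,\tag{4.7}$$
where the common coefficient is
$$\nu=\frac{\rho'\sin2\varphi-\cos2\varphi}{2\rho}=-\frac{\sin(\tau-2\varphi)}{2\rho\sin\tau}.$$
In particular, $\nu\ne0$ on $(\xi_1,\xi_2)$.

Let
$$z(\xi)=\Big(\cos\varphi+\frac{\xi\sin\varphi}{\rho},\ \frac{\sin\varphi}{\rho}\Big),$$
so that $\alpha(z)=1$ and $\beta(z)=0$. Differentiating these two identities and using (4.7) gives
$$\alpha(z')=-\mu,\qquad\beta(z')=-\nu.\tag{4.8}$$
Hence $z$ and $z'$ are linearly independent on $(\xi_1,\xi_2)$, and the ray through $z(\xi)$ turns strictly monotonically. It passes from $\{y<0\}$ to $\{y>0\}$ and meets $\{y=0\}$ only once, at $z=(1,0)$.

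To locate the two end rays, put
$$\sigma_-(\xi)=\xi-\rho\tan(\tau/2),\qquad\sigma_+(\xi)=\xi+\rho\cot(\tau/2).$$
These numbers have sum $R'$ and product $\xi R'-R>0$, so $0<\sigma_-<\xi<\sigma_+<R'$. The ratio $x/y$ equals $\sigma:=\sigma_-(\xi_1)$ at $z(\xi_1)$, and equals $\sigma':=\sigma_+(\xi_2)$ at $z(\xi_2)$. Therefore $0<\sigma<\sigma'<\varepsilon$, and $(r,\xi)\mapsto rz(\xi)$ is a diffeomorphism of $(0,\infty)\times(\xi_1,\xi_2)$ onto $W$.

Define a field of linear forms on $W$ by $G(rz(\xi))=-\alpha/r$. By (4.7) and (4.8),
$$\frac{\partial G}{\partial r}=\frac{\alpha}{r^2}=\frac{Q_\xi(z,\cdot)}{r^2},\qquad\frac{\partial G}{\partial\xi}=-\frac{\mu\alpha+\nu\beta}{r}=\frac{Q_\xi(rz',\cdot)}{r^2}.$$
Thus the derivative of $G$ is the symmetric form $Q_\xi/r^2$. Since $W$ is convex, $G=dh$ for a smooth function $h$, whose Hessian is $Q_\xi/r^2\in\mathcal K|E$. Finally $\partial h/\partial r=-1/r$, which gives the scaling identity. □

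Apply Lemma 4.4 repeatedly to obtain $\sigma_j,\sigma_j',W_j,h_j$ for $j\ge1$, with $\sigma'_{j+1}<\sigma_j$. Let $\Gamma$ be the continuous function on $[0,1/2]$ with $\Gamma(0)=0$ and with slope $\sigma_j$ on $(2^{-j-1},2^{-j})$. It is convex. Put
$$\Omega=\{(x,y)\mid0<y<1/2,\ x>\Gamma(y)\},\qquad w_j=(\Gamma(2^{-j}),2^{-j}).$$
The slopes of $\Gamma$ to the right of $2^{-j}$ exceed $\sigma_j'$. Those to the left are at most $\sigma_j$, and are strictly smaller near $0$. Hence $\Omega\cup\{0\}\subseteq w_j+W_j$ for every $j$.

Let $g_j(z)$ be $h_j(z-w_j)$ minus its first-order Taylor polynomial at $z=0$. Then $g_j$ is convex and nonnegative, and $g_j(0)=0$. Choose $\varepsilon_j>0$ so small that
$$f=\sum_j\varepsilon_jg_j$$
converges in $C^2$ on compact subsets of $\Omega$. The Hessian of $f$ on $\Omega$ lies in $\mathcal K|E$, so $\operatorname{cl}f$ is $\mathcal K$-convex.

Fix $z\in\Omega$. Since $0\le f(\lambda z)\le\lambda f(z)$ for $0<\lambda\le1$, we have $(\operatorname{cl}f)(0)=0$. On the other hand, for each $j$ the scaling identity gives $f(w_j+\lambda(z-w_j))\to+\infty$ as $\lambda\downarrow0$. As $w_j\to0$, the function $\operatorname{cl}f$ has the required properties. □

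### 4.4. Proof of Theorem 3.5

If (I$_1$) fails, Lemma 4.3 with $p=1$ gives a plane $E$ for which the area of $\mathcal K|E$ is at least
$$\int_0^{\xi_0}\Big(\frac1{\rho(\xi)}-\frac1{\gamma\sqrt\xi}\Big)d\xi=+\infty.$$

Conversely, assume (I$_1$) and fix a plane $E$. The hyperbolic plane together with its ideal boundary is compact. It is therefore enough to show that the area is finite near each ideal point, and by a choice of basis $a,b$ we may take this point to be $0$.

Write $\xi=t\sin\phi$ and $\eta=t\cos\phi$, where $|\phi|<\pi/2$. If the form (2.4) is in $\mathcal K|E$, then (2.2) gives
$$|\sin\phi|\le\theta(t):=\max\{c(a,tb),c(a,-tb)\}.$$
Choose $t_0$ with $\theta\le1/2$ on $(0,t_0]$. The area element is $dt\,d\phi/(t\cos^2\phi)$. Hence the part with $t\le t_0$ has area at most $4\int_0^{t_0}\theta(t)\,dt/t<+\infty$. □

### 4.5. Proof of Theorem 3.6

We may assume that the function is closed. Indeed, the assertion is local. Restriction to a small closed box centered at a point of $U$ gives a closed function, and it preserves M-, M$^\natural$- and L$^\natural$-convexity.

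We also note that a proper convex function is $\mathcal K$-convex if it is, on $U$, a pointwise limit of finite $\mathcal K$-convex functions on $\mathbb R^n$. To see this, mollify those functions, restrict them to the affine hull of $U$, and pass to the limit in (2.1). The last step is valid because pointwise convergence of finite convex functions on $U$ is locally uniform [11, Theorem 10.8].

Let $g$ be closed proper L$^\natural$-convex. Its Moreau envelope
$$g_\varepsilon(q)=\min_r\Big\{g(r)+\frac{\|q-r\|^2}{2\varepsilon}\Big\}$$
has a Lipschitz gradient and tends pointwise to $g$ as $\varepsilon\downarrow0$. The function
$$g_\varepsilon(q-q_0\mathbf 1)=\min_r\Big\{\hat g(q_0,r)+\frac{\|q-r\|^2}{2\varepsilon}\Big\}$$
is submodular in $(q_0,q)$, since partial minimization preserves submodularity [12]. Almost everywhere, therefore, the Hessian of $g_\varepsilon$ has nonpositive off-diagonal entries and nonnegative row sums. Such matrices belong to $\mathcal K_{\rm L}$, so $g$ is $\mathcal K_{\rm L}$-convex.

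Now let $f$ be closed proper M-convex or M$^\natural$-convex. The conjugate of a closed proper M-convex function is closed proper L-convex [8, Theorem 1.1]. Applying this to $f$ or to $\hat f$ shows that the conjugate $g$ of $f$ is L$^\natural$-convex.

Let $f_\varepsilon$ be the conjugate of $g_\varepsilon+\varepsilon\|\cdot\|^2/2$. It is the Moreau envelope of $f+\varepsilon\|\cdot\|^2/2$, and so tends pointwise to $f$. The gradients of $f_\varepsilon$ and $g_\varepsilon+\varepsilon\|\cdot\|^2/2$ are mutually inverse Lipschitz maps. Hence the Hessian of $f_\varepsilon$ is almost everywhere of the form $L^{-1}$, with $L\in\mathcal K_{\rm L}$ positive definite.

Such an $L$ is the Laplacian of a nonnegatively weighted graph on $\{0\}\cup N$, with row and column $0$ deleted. By the all minors matrix tree theorem [1], $(\det L)(L^{-1})_{ij}$ is the total weight of the spanning forests with two components, one containing $0$ and the other containing $i$ and $j$. Group the forests by the vertex set $X$ of the latter component. This expresses $L^{-1}$ as a nonnegative combination of the forms $z(X)^2$. Thus $f_\varepsilon$, and hence $f$, is $\mathcal K_{\rm M}$-convex. □

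### 4.6. Proof of Theorem 3.8

Fix $a\ne0$ and $b$, and let $0<t\le1$. The constants $C_i$ below depend only on $a$, $b$ and $\mathcal K_0$. If $H$ and $L$ satisfy (3.2), then $L\preceq2H$, and (3.1) gives
$$-H(a,tb)\le C_1tL[a]+\delta(\kappa)\sqrt{L[a]L[tb]}.$$
If $\kappa\ge1/t$, then $\delta(\kappa)\le\delta(1/t)$. If $\kappa<1/t$, then $L[tb]\le C_2tL[a]$. In both cases
$$-H(a,tb)\le\big(C_3\sqrt t+\delta(1/t)\big)\big(H[a]+H[tb]\big).$$
This inequality is linear in $H$, so it holds throughout $\mathcal K_\delta$. Hence $c(a,tb)\le2C_3\sqrt t+2\delta(1/t)$, which proves sufficiency.

For necessity, take $L=\operatorname{diag}(1,t^{-2},1,\dots,1)\in\mathcal K_0$. Let $H$ be obtained from $L$ by setting the entries $(1,2)$ and $(2,1)$ equal to $-\delta(t^{-2})/t$. Then (3.2) holds and $H[\chi_1]=H[t\chi_2]=1$. It follows that $c(\chi_1,t\chi_2)\ge\delta(t^{-2})$, and the substitution $\kappa=t^{-2}$ completes the proof. □

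## References

[1] S. Chaiken: A combinatorial proof of the all minors matrix tree theorem. *SIAM Journal on Algebraic and Discrete Methods*, **3** (1982), 319–329.

[2] E. Ernst: A converse of the Gale–Klee–Rockafellar theorem: continuity of convex functions at the boundary of their domains. *Proceedings of the American Mathematical Society*, **141** (2013), 3665–3672.

[3] D. Gale, V. Klee and R.T. Rockafellar: Convex functions on convex polytopes. *Proceedings of the American Mathematical Society*, **19** (1968), 867–873.

[4] R. Howe: Automatic continuity of concave functions. *Proceedings of the American Mathematical Society*, **103** (1988), 1196–1200.

[5] Y. Iwamasa: Towards discrete convex analysis over classical root systems. arXiv:2608.16090 (2026).

[6] M. Marinacci and L. Montrucchio: Ultramodular functions. *Mathematics of Operations Research*, **30** (2005), 311–332.

[7] K. Murota: On polyhedral approximation of L-convex and M-convex functions. Technical Report METR 2015-10 (University of Tokyo, 2015).

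[8] K. Murota and A. Shioura: Conjugacy relationship between M-convex and L-convex functions in continuous variables. *Mathematical Programming*, **101** (2004), 415–433.

[9] K. Murota and A. Shioura: Quadratic M-convex and L-convex functions. *Advances in Applied Mathematics*, **33** (2004), 318–341.

[10] K. Murota and A. Shioura: Note on the continuity of M-convex and L-convex functions in continuous variables. *Journal of the Operations Research Society of Japan*, **51** (2008), 265–273.

[11] R.T. Rockafellar: *Convex Analysis* (Princeton University Press, Princeton, 1970).

[12] D.M. Topkis: Minimizing a submodular function on a lattice. *Operations Research*, **26** (1978), 305–321.
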